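\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Limits of approximation for scheduling a group of heat pumps\\ with a minimal running time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heat pumps which charge their own buffers can be scheduled so that the peak of their joint electricity consumption is small. When a heat pump may be switched in every time interval, Fink approximated the optimal peak up to the consumption of one heat pump, and hence within the factor 2. We determine how much of this guarantee remains when the heat pumps have a common minimal running time of $\ell$ intervals. Assume that $\mathrm{P}\ne\mathrm{NP}$. For every fixed $\ell\ge3$, the best relative error achievable in polynomial time is $\Theta(\log T/\log\log T)$, where $T$ is the number of intervals. The lower bound holds for identical heat pumps with identical buffers, a case which can be solved exactly for $\ell=1$. We also find the exact amount of storage which removes this obstacle. If the algorithm may enlarge every buffer by the heat produced in $b$ intervals, where $b\ge0$ is an integer, then a constant relative error is achievable if and only if $\ell\le2b+2$. Finally, for every fixed $\ell\ge2$ and the original buffers, an absolute error of $o(\sqrt T)$ times the largest consumption of a heat pump is NP-hard to achieve, while a randomized algorithm achieves $O(\sqrt T)$ times this consumption.
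\end{abstract}

\section{Introduction}

A house with a heat pump and a tank of hot water does not have to produce heat at the moment when the heat is used. If many such houses share one grid, they can take turns, and the grid can be built for a smaller peak. Fink \cite{Fink} showed that this freedom can be exploited almost perfectly. His algorithm respects the bounds of all buffers and exceeds the optimal peak by at most the consumption of a single device.

In that model, a device can be turned on for one time interval and turned off again. Real compressors and engines are protected against such short cycles by a minimal running time. This restriction is local, so one may expect it to cost only a constant factor. We show that it does not, and we determine how much larger the buffers must be for the expectation to become true.

\subsection{Problem statement and results}

We use the notation of \cite{Fink}. There are heating systems $\cC=\set{1,\dots,C}$ and time intervals $\cT=\set{1,\dots,T}$. The variable $x_{c,t}\in\set{0,1}$ tells whether the converter of system $c$ runs in interval $t$. If it does, it consumes electricity $E_c>0$ and produces heat $H_c>0$. The demands $D_{c,t}$ and the initial states of charge $s_{c,1}$ are given. For all $c\in\cC$ and $t\in\cT$ we require
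\begin{gather}
s_{c,t+1}=s_{c,t}+H_cx_{c,t}-D_{c,t},\label{eq:charge}\\
L_{c,t+1}\le s_{c,t+1}\le U_{c,t+1}.\label{eq:buffer}
\end{gather}
A \emph{run} of a converter is a maximal set of consecutive intervals in which it is turned on. The only addition to the model of \cite{Fink} is an integer $\ell\ge1$, common to all converters, and the condition
\begin{equation}\label{eq:run}
\text{every run which does not contain $T$ has at least $\ell$ intervals.}
\end{equation}
A run containing $T$ is exempt since it can continue after the planning period.

A schedule is \emph{feasible} if it satisfies \eqref{eq:charge}--\eqref{eq:run}. For an integer $b\ge0$, it is \emph{$b$-feasible} if it satisfies these conditions with every $U_{c,t}$ replaced by $U_{c,t}+bH_c$. Its \emph{peak} is $\max_t\sum_cE_cx_{c,t}$. We consider only instances which have a feasible schedule. Let $m^O$ be the smallest peak of a feasible schedule, let $m^A$ be the peak of the schedule found by an algorithm, and let $E=\max_cE_c$. Note that $m^O$ always refers to the original buffers.

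The main result is the following lower bound.

\begin{theorem}\label{thm:hard}
For all fixed integers $b\ge0$ and $\ell\ge2b+3$ there is $\kappa>0$ such that it is NP-hard to distinguish instances with $m^O=1$ from instances in which every $b$-feasible schedule has peak at least $\kappa\log T/\log\log T$. This holds even if $E_c=H_c=1$, all buffers have the same initial state and the constant bounds $0$ and $\floor{\ell/2}+1$, and all demands are $0$ or $1$.
\end{theorem}

Both the range of $b$ and the order of growth are best possible.

\begin{theorem}\label{thm:alg}
If $\ell\le2b+2$, then a $b$-feasible schedule with $m^A\le189\,m^O$ can be found in polynomial time. For every $\ell$, a feasible schedule with $m^A=O(\log T/\log\log T)\,m^O$ can be found in polynomial time.
\end{theorem}

The constant 189 is not optimized. What matters is that it does not depend on $\ell$, which may be a part of the input. The bound $m^O+E$ of \cite{Fink} fails even earlier than the constant factor.

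\begin{theorem}\label{thm:abs}
For all fixed integers $b\ge0$ and $\ell\ge2b+2$ there is $\kappa>0$ such that it is NP-hard to find a $b$-feasible schedule with $m^A\le m^O+\kappa\sqrt T\,E$. For every $\ell$, a feasible schedule with $m^A\le m^O+O(\sqrt T)\,E$ can be found in randomized polynomial time.
\end{theorem}

\subsection{Approximation error}

As in \cite{Fink}, the absolute error is $m^A-m^O$ and the relative error is $m^A/m^O$. Our objective is called basic peak shaving in \cite{Fink}. It is a special case of maximal and of absolute peak shaving, so the lower bounds apply to these variants too. For $b=0$, the results give the following table, where $\Theta$ stands for an algorithm and a matching NP-hardness result.
\begin{center}
\begin{tabular}{l|ccc}
 & $\ell=1$ \cite{Fink} & $\ell=2$ & fixed $\ell\ge3$\\\hline
absolute error & at most $E$ & $\Theta(\sqrt T)\,E$ & $\Theta(\sqrt T)\,E$\\
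relative error & at most $2$ & at most $189$ & $\Theta(\log T/\log\log T)$
\end{tabular}
\end{center}

\subsection{Motivation}

Bosman et al.\ \cite{Bosman} planned a fleet of microCHP units in a model which includes minimal running times. Fink \cite{Fink} remarks that their model is more realistic than his but comes without a worst-case analysis. Our results show which guarantees are possible once this one feature is added to his model.

The source of difficulty also changes. For $\ell=1$, the problem is polynomial when all $E_c$ are equal \cite{FH}, so its hardness comes from packing different numbers. The instances of Theorem \ref{thm:hard} contain no such numbers. They are hard because a small buffer can remember one decision for an arbitrarily long time.

\subsection{Overview}

Section \ref{sec:related} discusses earlier work. Section \ref{sec:reform} describes schedules by delays, and Section \ref{sec:ideas} explains the ideas and introduces a relaxed problem. The lower bounds are proved in Sections \ref{sec:small} and \ref{sec:hard}. The constant-factor algorithm is developed in Sections \ref{sec:pieces} and \ref{sec:round}. Section \ref{sec:concl} lists open problems, and the Appendix collects the main symbols.

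\section{Related works}\label{sec:related}

The closest works are \cite{Fink} and the paper of Fink and Hurink \cite{FH}, which proves NP-hardness for $\ell=1$. If every converter has to run for exactly one interval within a given period, the case $\ell=1$ becomes restricted assignment with interval restrictions. Maack, Pukrop and Rodriguez Rasmussen \cite{MPR} proved that this problem is NP-hard to approximate within a factor below $9/8$. We know of no earlier super-constant lower bound for heating systems with a fixed minimal running time.

Minimal running times are common in unit commitment, which is strongly NP-hard \cite{BFR}. There the units cover a common demand and have no buffers of their own. In optimal control, Zeile, Robuschi and Sager \cite{ZRS} round fractional controls under minimal dwell times and bound the accumulated deviation. In our setting such a deviation is a violation of the bounds of a buffer. Lemma \ref{lem:guide} is a simple statement of this kind.

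Our reduction starts from vector scheduling. Chekuri and Khanna \cite{CK} ruled out constant factors for this problem. Sandeep \cite{Sandeep} ruled out the factor $(\log d)^{1-\varepsilon}$ in dimension $d$ unless NP has randomized quasi-polynomial algorithms. We need a slightly sharper bound, so we derive Lemma \ref{lem:vs} from the label cover theorem of Dinur and Steurer \cite{DS}. That lemma is only a tool and its ingredients are known: one resource for each small set of conflicting choices \cite{CK}, sampling of neighbours in the spirit of \cite{MR}, and perfect hashing \cite{FKS}. The contributions of this paper are the simulation of vector scheduling by identical heat pumps and the algorithm which meets it at the threshold.

\section{Reformulation of the problem}\label{sec:reform}

We consider one converter and omit its index. Let $\hat x_t=\sum_{i\le t}x_i$. As shown in \cite{FH,Fink}, conditions \eqref{eq:charge} and \eqref{eq:buffer} are equivalent to $A_t\le\hat x_t\le B_t$ for $t\in\cT$, where
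$$A_t=\ceil{\frac{L_{t+1}-s_1+\sum_{i\le t}D_i}{H}},\qquad B_t=\floor{\frac{U_{t+1}-s_1+\sum_{i\le t}D_i}{H}}.$$
Enlarging the buffer replaces $B_t$ by $B_t+b$. Since a feasible schedule exists, $A_t\le t$ and $B_t\ge0$.

We extend a schedule by letting the converter run forever after $T$. The heat produced in one interval is a \emph{unit}. If the $j$-th unit is produced in interval $j+\delta_j$, then $\delta_j$ is its \emph{delay}. Delays are non-negative and non-decreasing, and two units belong to the same run exactly when their delays are equal. For $j\ge1$ and $t\in\cT$,
\begin{equation}\label{eq:delay}
\hat x_t\ge j\quad\text{if and only if}\quad\delta_j\le t-j.
\end{equation}
We put $\delta_j=0$ for $j\le0$, and we define non-decreasing sequences
$$\alpha_j=\max\bigl(\set0\cup\set{t-B_t: B_t<j}\bigr),\qquad\beta_j=\min\bigl(\set\infty\cup\set{t-A_t: A_t\ge j}\bigr).$$

\begin{lemma}\label{lem:delay}
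(a) Let $h\ge0$ be an integer. If $A_t-h\le\hat x_t\le B_t+h$ for all $t\in\cT$, then $\delta_{j-h}-h\le\beta_j$ and $\alpha_j\le\delta_{j+h}+h$ for all $j\ge1$.

(b) If integers $\delta_1\le\dots\le\delta_T$ satisfy $\alpha_{j-b}\le\delta_j\le\beta_j$, then the schedule which runs in the intervals $j+\delta_j\le T$ satisfies $A_t\le\hat x_t\le B_t+b$ for all $t\in\cT$.
\end{lemma}
\begin{proof}
We use \eqref{eq:delay} throughout. For (a), let $A_t\ge j$. If $j>h$, then $\delta_{j-h}\le\delta_{A_t-h}\le t-A_t+h$, and otherwise $\delta_{j-h}=0\le t-A_t$. Similarly, $B_t<j$ implies $\delta_{j+h}\ge\delta_{B_t+h+1}\ge t-B_t-h$.

For (b), if $A_t\ge1$, then $\delta_{A_t}\le\beta_{A_t}\le t-A_t$, so $\hat x_t\ge A_t$. Let $j=B_t+b+1$. Either $j>T$, or $\delta_j\ge\alpha_{B_t+1}\ge t-B_t>t-j$. In both cases $\hat x_t<j$.
\end{proof}

\section{Ideas of the proofs}\label{sec:ideas}

If a buffer holds at most $\ell-1$ units, every run has to overlap some demand. A run of length exactly $\ell$ preserves the total production modulo $\ell$, and a longer run moves it forward around a cycle of residues. Our hard instances force each converter to complete a turn of this cycle. The converter can choose when to pass through a certain arc, but once inside, it has to follow a prescribed pattern of runs. The moment of passage thus encodes the choice of a machine for a job. The construction needs two states outside of the arc, which is possible when $\ell\ge2b+3$.

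When $\ell\le2b+2$, two residues half a cycle apart suffice to imitate every schedule. A relaxed solution tells the algorithm when to change from one residue to the other.

We now describe the relaxed problem. In all algorithms, we first remove every converter which can feasibly stay off during the whole period. If no converter remains, we are done. Otherwise we may assume that $E\le m^O$.

The feasible schedules of a converter correspond to source--sink paths in an acyclic graph of polynomial size. A vertex records $t$, $\hat x_t$, and the length of the current run truncated at $\ell$. A linear program finds a unit flow in each of these graphs so that the fractional peak is minimal. By decomposing the flows into paths, we obtain for each $c$ a random feasible schedule $X_c$ with an explicit distribution of polynomial support. The values $y_{c,t}=\Pr[X_{c,t}=1]$ satisfy
\begin{equation}\label{eq:lp}
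\sum_{c\in\cC}E_cy_{c,t}\le m^O\quad\text{and}\quad A_{c,t}\le\hat y_{c,t}\le B_{c,t}.
\end{equation}
Two standard rounding methods give the upper bounds which hold for every $\ell$.

\begin{lemma}\label{lem:generic}
A feasible schedule with peak $O(\log T/\log\log T)\,m^O$ can be found in polynomial time. A feasible schedule with peak $m^O+O(\sqrt T)\,E$ can be found in randomized polynomial time.
\end{lemma}
\begin{proof}
Following \cite{RT}, choose the schedules $X_c$ independently. Since $E\le m^O$, the Chernoff bound shows that the consumption in a given interval exceeds $\rho m^O$ with probability at most $(e/\rho)^\rho$. This is below $1/(2T)$ for some $\rho=O(\log T/\log\log T)$. Pessimistic estimators \cite{Rag} make the choice deterministic.

For the second bound, we use Spencer's theorem \cite{Spencer} in its algorithmic form \cite{LM}. Given any number of vectors in $[-E,E]^T$, it finds signs for which all entries of the signed sum are $O(\sqrt T)E$ in absolute value. We apply it by repeated halving as in \cite{LSV}.

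Let $2^r$ be the least power of two which is at least the total size of all supports. Round every distribution to multiples of $2^{-r}$, which changes the fractional consumption by at most $E$. Each converter is now uniformly distributed on a list of $2^r$ schedules. While the lists have length $2^i>1$, split every list into pairs $x,x'$, find signs for all the vectors $E_c(x-x')$, and keep the member of each pair indicated by its sign. This changes the fractional consumption by $2^{-i}O(\sqrt T)E$, and these changes sum to $O(\sqrt T)E$.
\end{proof}

\section{Structure of schedules with small buffers}\label{sec:small}

In this section and the next one, $E_c=H_c=1$ and every buffer has the bounds $0$ and $U=\ell-a$, where $a$ is an integer with $b+1\le a\le\ell/2$. Hence, in a $b$-feasible schedule all states of charge lie between $0$ and $\ell-1$.

The planning period consists of \emph{windows} of $3\ell$ intervals. A heating system has a \emph{draw} of size $d\in\set{0,\dots,\ell}$ in a window if its demand is $1$ in the intervals $\ell+1,\dots,\ell+d$ of the window and $0$ in the others. In a \emph{sudden draw}, the whole demand $d$ is placed in interval $\ell+1$. Sudden draws are used only for Theorem \ref{thm:abs}. Draws which we do not specify have size $0$. After the last window we append $\ell$ intervals without demand, so no run shorter than $\ell$ meets a window.

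\begin{lemma}\label{lem:draw}
Consider a window with a draw of size $d$. Let $\sigma$ and $\sigma'$ denote the states of charge at its beginning and at its end.

(a) In every $b$-feasible schedule, the following holds for both kinds of draws. If $\sigma\ge d$, then the converter is off in the window and $\sigma'=\sigma-d$. If $\sigma<d$, then it runs in some interval of the window with positive demand, and $\sigma'\ge\sigma+\ell-d$.

(b) Let $\sigma,\sigma'\in\set{0,\dots,U}$. A single run of length at least $\ell$ inside the window leads from $\sigma$ to $\sigma'$ within the original bounds if the draw is ordinary and $\sigma'\ge\sigma+\ell-d$. The same holds if the draw is sudden, $d\le U$ and $\sigma'=\sigma+\ell-d$.
\end{lemma}
\begin{proof}
(a) The converter cannot run in $\ell$ consecutive intervals without demand, since the state would grow by $\ell$. So every run of length at least $\ell$ contains an interval with positive demand, which lies in the middle third of some window. The run covers neither the whole first third nor the whole last third, so it stays inside that window. If our window contains a run, then $\ell-1\ge\sigma'\ge\sigma+\ell-d$, which gives $\sigma<d$. Otherwise $\sigma'=\sigma-d\ge0$.

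(b) For an ordinary draw, start in interval $\ell+1$ and run for $\sigma'-\sigma+d$ intervals. This length is between $\ell$ and $2\ell-1$, and the state stays between $\sigma$ and $\sigma'$. For a sudden draw we have $\sigma<d$. Start $d-1-\sigma$ intervals before the demand and run for $\ell$ intervals. The state rises to $d-1$, drops to $0$, and rises to $\sigma'$.
\end{proof}

In particular, a draw of size $\ell$ never decreases the state. We call a state \emph{low} if it is smaller than $a$, and \emph{high} otherwise. Two successive draws of sizes $a,U$ form a \emph{test}, and three successive draws of sizes $a,\ell,U$ form an \emph{entry}. Windows without demand may lie in between, as they do not change the state.

\begin{lemma}\label{lem:test}
Every $b$-feasible schedule has the following properties.

(a) A test or an entry which starts in a low state ends in a low state. The converter runs in a demand interval of its first draw.

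(b) A test which starts in a high state $\sigma$ ends in a state at least $\sigma$. The converter runs in a demand interval of its second draw.

(c) An entry which starts in a high state $\sigma$ ends in a low state or in a state at least $\sigma$.
\end{lemma}
\begin{proof}
We apply Lemma \ref{lem:draw}(a). From a low state, the draw of size $a$ forces a run and leaves at least $\ell-a=U$ units. So the converter is off during the draw of size $U$, and at most $\ell-1-U=a-1$ units remain.

From a high state $\sigma$, the first draw leaves $\sigma-a\le U-1$ units. Let $\sigma''$ be the state before the last draw. Then $\sigma''=\sigma-a$ in a test and $\sigma''\ge\sigma-a$ in an entry. If $\sigma''<U$, the last draw forces a run and leaves at least $\sigma''+a\ge\sigma$ units. If $\sigma''\ge U$, it leaves $\sigma''-U\le a-1$ units.
\end{proof}

\section{Hard instances}\label{sec:hard}

We use the following form of vector scheduling. There are $C$ jobs, $M$ machines and a non-empty set $R$ of resources. Every job $c$ has a non-empty set of allowed machines, and on an allowed machine $i$ it uses resources $R_{c,i}\subseteq R$. The \emph{congestion} of an assignment of jobs to allowed machines is the largest number of jobs which use the same resource on the same machine. The size of the instance is $N=CM|R|$.

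\begin{lemma}\label{lem:reduction}
Let $\ell\ge2b+3$ be fixed. An instance of vector scheduling can be transformed in polynomial time into heating systems of the form stated in Theorem \ref{thm:hard}, with $T=O(\ell^2N)$, so that

(a) an assignment with congestion $k$ gives a feasible schedule with peak $\max\set{k,1}$, and

(b) a $b$-feasible schedule with peak $m$ gives an assignment with congestion at most $\ell^2m$.
\end{lemma}
\begin{proof}
Let $a=\floor{(\ell-1)/2}$. Then $a\ge b+1$ and $U=\floor{\ell/2}+1\ge a+1$. There is one heating system for each job, with initial state $a+1$. A window is \emph{private} if only one system has demand in it.

The \emph{stage} of a machine $i$ involves only the jobs for which $i$ is allowed. It has three parts.
\begin{enumerate}
\item Every involved job has an entry in three private windows.
\item For each $r\in R$ in turn, all involved jobs with $r\in R_{c,i}$ have a test. Their draws of size $a$ lie in one \emph{shared} window, and their draws of size $U$ follow in private windows.
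\item Every involved job has a draw of size $\ell$ in a private window.
\end{enumerate}
A \emph{round} consists of the stages of all machines, followed by a \emph{closing} draw of size $\ell-1$ in a private window for every job. The instance consists of $\ell$ rounds.

(a) We list the states of a job $c$ assigned to machine $i$. Each step either leaves the converter off or is provided by Lemma \ref{lem:draw}(b). In every round, the job keeps the state $\sigma=a+1$ in the stages before stage $i$, and the state $\sigma=a$ in the stages after it.
\begin{center}
\begin{tabular}{l|ccc}
 & entry & each test & draw of size $\ell$\\\hline
stage $i$ & $a+1\to1\to U\to0$ & $0\to U\to0$ & $0\to a$\\
other stages & $\sigma\to\sigma-a\to\sigma-a\to\sigma$ & $\sigma\to\sigma-a\to\sigma$ & $\sigma\to\sigma$
\end{tabular}
\end{center}
The closing draw leads from $a$ back to $a+1$. The only shared windows in which $c$ runs are those of the resources $R_{c,i}$ in stage $i$. At most one converter runs in a private window, and (a) follows.

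(b) A job \emph{selects} a stage in which it is involved if its state is low after the entry. By Lemma \ref{lem:test}(a), it then runs in a demand interval of each of its shared windows in this stage.

We claim that every job selects a stage in some round. Suppose that $c$ does not. By Lemma \ref{lem:test}(a), it begins each of its stages in a high state. By parts (b) and (c) of that lemma, it ends the stage in a state which is not smaller. A closing draw either increases the state or changes $\ell-1$ to $0$. The latter cannot happen in the first $\ell-1$ rounds, because $c$ would begin its next stage in a low state. So the state after $\ell-1$ rounds is at least $a+\ell$, which is impossible.

Assign every job to the machine of a stage which it selects. Consider a machine $i$ and a resource $r$. Their $\ell$ shared windows contain at most $\ell a\le\ell^2$ demand intervals in total. Every job which uses $r$ on $i$ runs in one of these intervals, so there are at most $\ell^2m$ such jobs.
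\end{proof}

An instance of \emph{label cover} is a bipartite multigraph with parts $V,W$ and edge weights summing to 1, together with an alphabet $\Sigma$ and a partial map $\pi_e:\Sigma\to\Sigma$ for every edge. A labelling $z$ satisfies an edge $e$ between $v\in V$ and $w\in W$ if $\pi_e(z(v))=z(w)$. The value of the instance is the largest weight of edges satisfied by one labelling. By \cite[Corollary 1.4]{DS}, it is NP-hard to distinguish the value $1$ from a value at most $(\log n)^{-4}$ for instances of size $n$ with $|\Sigma|\le n$.

\begin{lemma}\label{lem:vs}
For some $\kappa_0>0$, it is NP-hard to distinguish instances of vector scheduling which have an assignment with congestion $1$ from those in which every assignment has congestion at least $\kappa_0\log N/\log\log N$.
\end{lemma}
\begin{proof}
Take a label cover instance with $n$ large. Replace an edge of weight $\omega$ by $\ceil{n^2\omega}$ unweighted copies and delete isolated vertices. There are now at most $2n^2$ edges, and the value is $1$ or at most $\varepsilon=(\log n)^{-4}+1/n$. A label is \emph{valid} for $v\in V$ if the maps of all edges at $v$ are defined on it and parallel edges map it to the same label. We may assume that every $v$ has a valid label, since otherwise the value is not $1$.

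Let $q=\floor{\log n/\log\log n}$ and $k=4q^2$, and let $P$ be a prime between $2n^2$ and $4n^2$. For a vertex $w\in W$ of degree $\Delta$, let $\phi_w$ map $\Z_P$ onto the edges at $w$ as evenly as possible. A \emph{sample} at $w$ is a sequence $(\phi_w(\xi+j\eta))_{j=1}^k$ with $\xi,\eta\in\Z_P$. The entries of a random sample are pairwise independent, and each equals a given edge at $w$ with probability between $1/(2\Delta)$ and $2/\Delta$.

Identify $\Sigma$ with $\Z_M=\set{0,\dots,M-1}$. For $0<\nu<P$, let $\psi_\nu(z)=(\nu z\bmod P)\bmod q^2$. Two distinct labels collide for at most $2(P-1)/q^2$ values of $\nu$. Hence, for any $q$ distinct labels, some $\psi_\nu$ is injective on them \cite{FKS}.

The machines are the elements of $\Z_M$, and the jobs are the pairs $(v,j)\in V\times\Z_M$. On machine $i$, the job $(v,j)$ \emph{proposes} the label $i+j$ for $v$. The machine is allowed if this label is valid. There are two kinds of resources.
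\begin{itemize}
\item Every $v\in V$ is a resource, used by all jobs $(v,j)$ on all allowed machines.
\item There is a resource for every choice of a sample, of $q$ of its entries $e_1,\dots,e_q$, of a number $\nu$, and of distinct values $\theta_1,\dots,\theta_q\in\set{0,\dots,q^2-1}$. A job proposing $z$ for $v$ uses this resource if, for some $h$, the edge $e_h$ is incident with $v$ and $\psi_\nu(\pi_{e_h}(z))=\theta_h$.
\end{itemize}
There are at most $n+nP^3(4q^4)^q=n^{O(1)}$ resources, so $N=n^{O(1)}$.

If a labelling $z$ satisfies all edges, assign $(v,j)$ to machine $z(v)-j$. Every machine receives one job of each $v$, and this job proposes $z(v)$. A resource of the second kind with a sample at $w$ can be used only through an index $h$ with $\theta_h=\psi_\nu(z(w))$. There is at most one such index, so the congestion is $1$.

Now let the value be at most $\varepsilon$, and suppose that some assignment has congestion below $q$. Then the $M$ jobs of each $v$ occupy at least $M/q$ machines. By averaging, there is a machine $i$ such that the vertices with a job on $i$ are incident with at least a fraction $1/q$ of all edges. Give each of these vertices one label $z(v)$ proposed on $i$. Call an edge $e$ at such a vertex \emph{labelled}, with \emph{image} $\pi_e(z(v))$.

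Choose $w\in W$ with probability proportional to its degree, and choose a random sample at $w$. Each entry is labelled with probability at least $1/(2q)$. Let $\mu_w$ be the largest fraction of edges at $w$ with a common image. The mean of $\mu_w$ is at most $\varepsilon$, because we can label every $w$ by its most frequent image. So two given entries are both labelled and have the same image with probability at most $2\varepsilon$. The number of distinct images is at least the number of labelled entries minus the number of such pairs. Its mean is therefore at least
$$\frac{k}{2q}-k^2\varepsilon=2q-16q^4\varepsilon\ge q.$$
Thus some sample contains $q$ labelled edges with distinct images. Their ends in $V$ are distinct, as the labels are valid. Choose $\psi_\nu$ injective on these images. We obtain a resource used by $q$ jobs on machine $i$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
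Apply Lemma \ref{lem:reduction} to the instances of Lemma \ref{lem:vs}. The resulting heating systems always have a feasible schedule. In the first case $m^O=1$. In the second case, every $b$-feasible schedule has peak at least $\ell^{-2}\kappa_0\log N/\log\log N$. The theorem follows since $T=O(\ell^2N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:abs}]
The upper bound is in Lemma \ref{lem:generic}. For the lower bound, consider a system of $O(n)$ subsets of an $n$-element set. Charikar, Newman and Nikolov \cite{CNN} proved that it is NP-hard to distinguish two cases. In the first, some 2-colouring of the elements splits every set equally. In the second, every 2-colouring splits some set into parts whose sizes differ by $\Omega(\sqrt n)$. We may assume that all sets have even size.

Let $a=\floor{\ell/2}\ge b+1$, and let all buffers start empty. Every element is a heating system which begins with an ordinary draw of size $\ell$ in a private window. Then every set $S$ gets two consecutive windows, in which all its elements have a test made of sudden draws. For each of these two windows we add $n-|S|/2$ new systems whose only demand is a sudden draw of size $a$ in that window. They must run in its demand interval, and they can do so by the step $0\to U$. We have $T=O(\ell n)$.

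Every 2-colouring gives a feasible schedule. According to its colour, an element moves to the state $0$ or $a$ in its private window, and it passes its tests by $0\to U\to0$ or by $a\to0\to a$. One colour runs only in the first window of a test and the other only in the second. So $m^O\le n$ in the first case.

Conversely, take a $b$-feasible schedule and colour the elements as low or high by their state after the private window. By Lemma \ref{lem:test}, tests preserve the colours. All low elements of $S$ run in the single demand interval of its first window, and all high elements run in that of its second window. In the second case the peak is therefore at least $n+\Omega(\sqrt n)$.
\end{proof}

The feasible schedules constructed in this section have no run shorter than $\ell$. Hence both lower bounds also hold without the exemption in \eqref{eq:run}.

\section{Reservation of pieces}\label{sec:pieces}

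From now on $\ell\le2b+2$. Replacing $\ell$ by $\min\set{\ell,T}$ does not change \eqref{eq:run}, and the case $\ell=1$ is covered by \cite{Fink}. So we assume that $2\le\ell\le T$. In this section we divide the production of every converter into pieces, and we reserve a starting time for each piece. The reservations may overlap or come in a wrong order, which is repaired in Section \ref{sec:round}.

Fix a converter. Let $\lambda_k=\ceil{k\ell/2}$ for $k\ge0$. Then
\begin{equation}\label{eq:grid}
\lambda_{k+2}=\lambda_k+\ell\quad\text{and}\quad1\le\lambda_{k+1}-\lambda_k\le b+1.
\end{equation}
The last inequality is the only place where $\ell\le2b+2$ is used. For $k'\in\set{k+2,k+3}$, the \emph{piece} $[k,k']$ consists of the units $\lambda_k+1,\dots,\lambda_{k'}$. It is \emph{short} if $k'=k+2$ and \emph{long} otherwise. Every piece has between $\ell$ and $2\ell$ units. An integer delay $\delta$ is \emph{admissible} for the piece if
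$$\alpha_{\lambda_{k'}-b}\le\delta\le\beta_{\lambda_k+1}.$$
With this delay, the piece \emph{starts} in interval $\lambda_k+1+\delta$.

A feasible schedule has a \emph{cut} at $0$ and at every $j\ge1$ with $\delta_j<\delta_{j+1}$. By \eqref{eq:run}, distinct cuts differ by at least $\ell$. The schedule \emph{marks} the index $0$ and every index $k\ge1$ for which it has a cut in $(\lambda_{k-1},\lambda_k]$. By \eqref{eq:grid} and $\lambda_1<\ell$, it never marks two consecutive indices. It \emph{supports} the piece $[k,k']$ if it marks no index strictly between $k$ and $k'$.

\begin{lemma}\label{lem:support}
If a feasible schedule supports a piece $[k,k']$, then its delay $\delta_{\lambda_k+1}$ is admissible for this piece.
\end{lemma}
\begin{proof}
There is no cut in $(\lambda_k,\lambda_{k'-1}]$, so the units $\lambda_k+1$ and $\lambda_{k'-1}+1$ have the same delay $\delta$. Lemma \ref{lem:delay}(a) with $h=0$ gives $\alpha_{\lambda_{k'-1}+1}\le\delta\le\beta_{\lambda_k+1}$. Finally, $\lambda_{k'}-b\le\lambda_{k'-1}+1$ by \eqref{eq:grid}.
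\end{proof}

Let $p_k$ be the probability that the random schedule $X_c$ of Section \ref{sec:ideas} marks $k$. Then $p_0=1$ and $p_k+p_{k+1}\le1$. Let $K$ be the least index with $\lambda_K\ge T$. An index $k\le K$ is an \emph{anchor} if $p_k>2/3$. Thus $0$ is an anchor and no two anchors are adjacent. We create the following sets of pieces, called \emph{requests}.
\begin{itemize}
\item For every $k$ with $0\le k<K$ such that $k+1$ is not an anchor, there is a request containing only the short piece $[k,k+2]$.
\item For every two successive anchors $k<k'$ with odd difference, there is a request containing the long pieces $[i,i+3]$ for $i=k,k+2,\dots,k'-3$.
\end{itemize}
The \emph{weight} of a request is the expected number of its pieces supported by $X_c$. A \emph{chain} is a sequence of pieces $[0,k_1],[k_1,k_2],\dots$ whose last index is at least $K$.

\begin{lemma}\label{lem:request}
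Every request has weight at least $1/3$. If one piece is chosen from every request in any way, then the chosen pieces contain a chain.
\end{lemma}
\begin{proof}
A request of the first kind has weight $1-p_{k+1}\ge1/3$. For a request of the second kind, we use $1-p_{i+2}\ge p_{i+3}$, and the sum telescopes:
$$\sum_i(1-p_{i+1}-p_{i+2})\ge\sum_i(p_{i+3}-p_{i+1})=p_{k'}-p_{k+1}\ge p_{k'}+p_k-1>\tfrac13.$$

Between successive anchors $k<k'$, all short pieces $[i,i+2]$ with $k\le i\le k'-2$ are chosen. If $k'-k$ is even, some of them lead from $k$ to $k'$. If it is odd, short pieces lead from $k$ to the chosen long piece and from its end to $k'$. From the last anchor, short pieces lead to $K$ or $K+1$.
\end{proof}

We now return to all converters. Split $\cT$ into \emph{blocks} of $\ell$ consecutive intervals, where the last block may be shorter.

\begin{lemma}\label{lem:reserve}
In polynomial time we can choose a chain for every converter, and an admissible delay for each of its pieces, with the following property. For every block, the converters with a piece starting in this block have total consumption at most $25m^O$.
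\end{lemma}
\begin{proof}
We assign requests to blocks, where a request of converter $c$ has size $E_c$. All intervals after $T$ form one additional block whose load is irrelevant. The fraction of a request assigned to a block $I$ is the expected number of its pieces which $X_c$ supports and whose first unit $X_c$ produces in $I$, divided by the weight of the request. The fractions of each request sum to $1$.

Let $I\subseteq\cT$ be a block with first interval $t$ and last interval $t'$. By \eqref{eq:run}, a feasible schedule which runs in $I$ runs in $t$ or in $t'$. By \eqref{eq:grid}, it produces at most two units of the form $\lambda_k+1$ in $I$. Each such unit is the first unit of one short and one long piece, and every piece lies in at most one request. By Lemma \ref{lem:request} and \eqref{eq:lp}, the fractional load of $I$ is at most
$$\sum_cE_c\cdot3\cdot2\cdot2\,(y_{c,t}+y_{c,t'})\le24m^O.$$

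The rounding theorem of Lenstra, Shmoys and Tardos \cite{LST} turns a fractional assignment into an integral one in polynomial time. It uses only pairs with a positive fraction and increases every load by at most the largest size, which is at most $E\le m^O$. For each request, take a piece and a schedule in the support of $X_c$ which contribute to the fraction of its assigned block. Lemma \ref{lem:support} gives an admissible delay with which this piece starts in that block. Lemma \ref{lem:request} then gives the chains.
\end{proof}

\section{Rounding rules}\label{sec:round}

Delays along a chain must be non-decreasing. Simply postponing pieces could push them far from their reservations. To prevent this, we first move every piece close to an auxiliary schedule with a small peak, called the \emph{guide}.

The guide comes from Fink's rounding theorem \cite[Theorem 4.1]{Fink}. Given values $y_{c,t}\in[0,1]$, this theorem finds in polynomial time binary values $x_{c,t}$ such that $\floor{\hat y_{c,t}}\le\hat x_{c,t}\le\ceil{\hat y_{c,t}}$ and $|\sum_cE_c(x_{c,t}-y_{c,t})|\le E$ for all $c$ and $t$.

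\begin{lemma}\label{lem:guide}
In polynomial time we can find a binary schedule $g$ which is constant on every block, has peak at most $m^O+E$, and satisfies $A_{c,t}-\ell<\hat g_{c,t}<B_{c,t}+\ell$ for all $c\in\cC$ and $t\in\cT$.
\end{lemma}
\begin{proof}
Pad $y$ with zeros so that the last block has $\ell$ intervals. Average $y$ over each block and apply Fink's theorem with blocks in place of intervals. Then $|\hat g_{c,t}-\hat y_{c,t}|<\ell$ at the ends of blocks. Inside a block the difference $\hat g_{c,t}-\hat y_{c,t}$ is monotone, so the inequality holds for all $t$. The lemma follows from \eqref{eq:lp}.
\end{proof}

Fix a converter, and let $\gamma_j$ be the delays of its guide on $\cT$. Let the $i$-th piece of its chain consist of the units $u_i,\dots,v_i$, and let $d_i$ be its delay from Lemma \ref{lem:reserve}. The final schedule is given by the following rules.
\begin{enumerate}
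\item Put $d_i^-=\gamma_{u_i-\ell}-\ell$ and $d_i^+=\gamma_{v_i+\ell}+3\ell$.
\item Let $d_i'$ be the number between $d_i^-$ and $d_i^+$ which is closest to $d_i$.
\item Produce all units of the $i$-th piece with the delay $d_i''=\max_{h\le i}d_h'$, and discard the intervals after $T$.
\end{enumerate}

\begin{lemma}\label{lem:feasible}
The resulting schedule is $b$-feasible.
\end{lemma}
\begin{proof}
Lemma \ref{lem:delay}(a), applied to the guide with $h=\ell$, gives $d_i^-\le\beta_{u_i}$ and $d_i^+\ge\alpha_{v_i}\ge\alpha_{v_i-b}$. Since $d_i$ is admissible, so is $d_i'$. For $h\le i$ we have $d_h'\le\beta_{u_h}\le\beta_{u_i}$, so $d_i''$ is admissible too. Hence every unit $j$ of the $i$-th piece satisfies $\alpha_{j-b}\le d_i''\le\beta_j$. The delays are non-decreasing and the chain covers the units $1,\dots,T$, so Lemma \ref{lem:delay}(b) applies. Condition \eqref{eq:run} holds because every piece has at least $\ell$ units.
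\end{proof}

\begin{lemma}\label{lem:near}
If the converter runs in an interval $t\in\cT$, then there is $\tau\in\cT$ with $0\le t-\tau<6\ell$ such that its guide runs in $\tau$, or $\tau=u_h+d_h$ for some piece $h$ of its chain.
\end{lemma}
\begin{proof}
Write $t=j+d_h'$, where $u_i\le j\le v_i$, $h\le i$ and $d_h'=d_i''$. In each case below we find $\tau\ge1$ with $0\le t-\tau<6\ell$, so in particular $\tau\in\cT$.

First, suppose that $v_h+\ell\le u_i-\ell$, and let $u=u_i-\ell\ge1$. Then
$$\gamma_u-\ell=d_i^-\le d_i'\le d_h'\le d_h^+\le\gamma_u+3\ell.$$
The guide runs in $\tau=u+\gamma_u$. Since $\ell\le j-u<3\ell$, we get $0\le t-\tau<6\ell$.

Otherwise $u_i-v_h<2\ell$, which includes the case $h=i$. Pieces have at most $2\ell$ units, so $-2\ell<j-v_h<4\ell$ and $0\le j-u_h<6\ell$. There are three possibilities.
\begin{itemize}
\item If $d_h'=d_h$, take $\tau=u_h+d_h$. Then $t-\tau=j-u_h$.
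\item If $d_h'=d_h^->d_h$, then $\gamma_{u_h-\ell}>0$, so $u_h-\ell\ge1$. The guide produces the unit $u_h-\ell$ in $\tau=u_h+d_h^-$. Again $t-\tau=j-u_h$.
\item If $d_h'=d_h^+<d_h$, the guide produces the unit $v_h+\ell$ in $\tau=v_h+d_h^+-2\ell$. Then $t-\tau=j-v_h+2\ell$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
The second statement is in Lemma \ref{lem:generic}. For the first, all steps take polynomial time, and the schedule is $b$-feasible by Lemma \ref{lem:feasible}. Fix $t\in\cT$. The intervals $\tau$ with $0\le t-\tau<6\ell$ meet at most seven blocks. By Lemma \ref{lem:near}, every converter running in $t$ has a reserved start or a running guide in one of these blocks. By Lemmas \ref{lem:reserve} and \ref{lem:guide}, the consumption in $t$ is at most $7(25m^O+m^O+E)\le189\,m^O$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Unless $\mathrm P=\mathrm{NP}$, the absolute error $E$ of \cite{Fink} does not extend to a minimal running time of two intervals, and no constant relative error is possible for three intervals. For a common minimal running time $\ell$, a constant relative error returns exactly when the buffers may be enlarged by at least $\ceil{\ell/2}-1$ units. With one unit less, randomized rounding is already optimal up to a factor depending on $\ell$.

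Three questions remain open. The first is the best constant in Theorem \ref{thm:alg}. The second is the threshold for the absolute error. An enlargement by $\floor{\ell/2}-1$ units leaves this error at order $\sqrt T\,E$, whereas the guide of Lemma \ref{lem:guide} has error $E$ and violates each bound of a buffer by at most $\ell-1$ units. The third concerns converters with different minimal running times, where our algorithm does not apply. That case contains non-preemptive machine minimization, so it probably needs other methods.

\section*{Appendix}

The table lists the symbols which are used in more than one section.
\medskip

\begin{tabular}{cl}
$\cC,\cT$ & sets of $C$ heating systems and $T$ time intervals\\
$E_c,H_c$ & electricity consumed and heat produced in one interval\\
$E$ & largest value of $E_c$\\
$\ell$ & minimal running time\\
$b$ & number of units by which every buffer may be enlarged\\
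$m^O,m^A$ & optimal peak for the original buffers, and peak found by an algorithm\\
$\hat x_{c,t}$ & number of units produced up to interval $t$; likewise $\hat y_{c,t}$ and $\hat g_{c,t}$\\
$A_{c,t},B_{c,t}$ & bounds on $\hat x_{c,t}$\\
$\delta_j,\alpha_j,\beta_j$ & delay of the $j$-th unit and its bounds\\
$X_c,y_{c,t}$ & random schedule from the relaxed problem and its mean\\
$a,U$ & number of low states, and capacity $\ell-a$ of buffers in the hard instances\\
\end{tabular}

\end{document}
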